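# The Bottom of the Spectrum Decides When Spherical SGD Learns a Single Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** On isotropic Gaussian inputs, online spherical SGD on the squared loss learns a single index model of information exponent $s\ge3$ from $\tilde\Theta(d^{s-1})$ samples. Mousavi-Hosseini, Wu, Suzuki and Erdogdu showed that its population limit can fail when the covariance has a spike along the target. We ask which covariances the algorithm can tolerate, and find that the answer depends on the *lower edge* of the spectrum. Suppose the covariance is well conditioned, a fraction $\lambda^\alpha$ of its eigenvalues lies within $\lambda$ of the smallest one, and the target is generic. If $\alpha<2/s$, the sample complexity of weak recovery at the best constant step size is $\tilde\Theta(d^{\,s/2+(s-2)/(2-2\alpha)})$. This exponent takes every value in $[s-1,s)$. If $\alpha>2/s$, then $\exp(d^c)$ samples are insufficient at every constant step size. The second case includes covariances with condition number arbitrarily close to one, stationary random images, and data whitened with a linear number of unlabeled samples.

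## 1 Introduction

Much of the theory of feature learning rests on one calculation. A neuron is constrained to the unit sphere and trained by online SGD on labels $y=g(\langle u,x\rangle)+\epsilon$ with $x\sim\mathcal N(0,I_d)$. If the first nonzero Hermite coefficient of $g$ has degree $s\ge3$, the neuron needs about $d^{s-1}$ samples to correlate with $u$ [BGJ21].

Real inputs are not exactly isotropic. Mousavi-Hosseini et al. [MWSE23] observed that under anisotropy the squared loss contains a label-independent force that pushes the neuron away from directions of high variance. They proved that this force can trap the population flow when the covariance has a spike pointing exactly at $u$, and they then removed it by normalizing the neuron.

Their example places the anisotropy in the one direction where it does the most harm. It does not tell us whether the unmodified algorithm works on an ordinary covariance that has no relation to the target. We therefore ask:

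> *For which covariances does spherical SGD learn a single index model, and how many samples does it take?*

### 1.1 Contributions: an edge exponent that competes with the information exponent

Let $\alpha$ be the exponent of the spectral distribution at its lower edge.

1. For $\alpha<2/s$ we determine the sample complexity of weak recovery up to logarithms. It is
$$n_*=d^{\frac s2+\frac{s-2}{2(1-\alpha)}}.$$
The lower bound holds with high probability at every constant step size. The upper bound holds with probability bounded away from zero.

2. For $\alpha>2/s$, SGD stays uncorrelated with the target for $\exp(d^c)$ steps at every constant step size, and the population flow does so forever. Thus the sample complexity rises continuously from $d^{s-1}$ to $d^s$ and then ceases to be polynomial.

3. We apply the dichotomy to standard covariance models. A bounded spike that makes a fixed positive angle with the target is harmless. Stationary time series raise the cost for $s=3$ from $d^2$ to $d^{5/2}$. Stationary images and empirically whitened data defeat the algorithm for every $s\ge3$.

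Section 2 describes the setting, Section 3 states the results, and Section 4 gives the applications. Section 5 explains the proofs, which appear in full in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The constants $c,C$ and those in $\lesssim$ and $\asymp$ are positive and independent of $d$ and of the step size. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log d$. We write $h_j$ for the normalized Hermite polynomials and $z$ for a standard Gaussian variable.

### 1.2 Further related work

**Isotropic inputs.** The $d^{s-1}$ law is due to [BGJ21], whose lower bound assumes a small step size. See [BS26] for a discussion of this restriction and for lower bounds on other SGD dynamics. Full-batch training is studied in [BBSS22, KJW+26]. Isotropic data are the case $\alpha=0$ of our results.

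**Anisotropic inputs.** The closest result is [MWSE23, Theorem 2], which concerns the population flow and a perfectly aligned spike. It allows the spike to grow with $d$, which we do not. Polynomial guarantees under general covariance are known for a normalized flow [MWSE23] and for unconstrained SGD on the correlation loss [BQI25]. Neither algorithm is subject to the force studied here. Misalignment caused by a spike in phase retrieval is analyzed in [BBHI26]. Scaling limits of SGD under general covariance [CPPS24] describe the first $O(d)$ steps, well before the escape that concerns us. To our knowledge, no earlier work relates the sample complexity of this problem to the lower spectral edge.

**Sources of the techniques.** Removing the spherical constraint by a scalar integrating factor, which leads to Volterra equations, comes from the spherical Sherrington–Kirkpatrick model [CD95, BDG01]. The threshold $\alpha=2/s$ is analogous to the critical power for Schrödinger equations with a point nonlinearity [AT01]. One step adapts the "improve or localize" argument of [JNG+21].

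## 2 Preliminaries: Model, Algorithm and Spectral Edge

We use the model of [MWSE23]. For a unit vector $u$,
$$x\sim\mathcal N(0,\Sigma),\qquad y=g\big(\langle u,x\rangle/\|\Sigma^{1/2}u\|\big)+\epsilon ,$$
where $\epsilon$ is independent of $x$, centered and sub-Gaussian. The risk and the alignment of a neuron $w$ are
$$R(w)=\tfrac12\mathbb E\big(\phi(\langle w,x\rangle)-y\big)^2,\qquad m(w)=\frac{\langle w,\Sigma u\rangle}{\|\Sigma^{1/2}w\|\,\|\Sigma^{1/2}u\|}.$$

**Assumption 1.** The link $g$ has polynomial growth and Hermite expansion $\sum_{j\ge s}\hat g_jh_j$, with $\hat g_s\neq0$ and $s\ge3$. The activation $\phi$ is locally Lipschitz and $\phi'$ has polynomial growth. The eigenvalues of $\Sigma$ lie in a fixed compact interval $\mathcal I\subset(0,\infty)$, on which $V(q)=\frac12\mathbb E\phi(\sqrt q\,z)^2$ has positive derivative.

The positive results also need the signal to have the right sign.

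**Assumption 2.** $\hat g_s\,\mathbb E[\phi(\sqrt q\,z)h_s(z)]>0$ for all $q\in\mathcal I$.

For ReLU, $V(q)=q/4$, so any $\mathcal I$ is allowed. If $s$ is even, Assumption 2 then holds for one of $\pm g$. In the well-specified case $\phi=g=h_s$, both assumptions hold on an interval around $1$, because $V'(1)=s/2$.

Online spherical SGD with step size $\eta$ starts from a uniformly random unit vector $w_0$ and uses a fresh sample at each step:
$$w_{t+1}=\frac{w_t-\eta\hat\nabla_t}{\|w_t-\eta\hat\nabla_t\|},\qquad \hat\nabla_t=r_t\,(I-w_tw_t^\top)x_t,$$
where $r_t=(\phi(\langle w_t,x_t\rangle)-y_t)\,\phi'(\langle w_t,x_t\rangle)$. Its population limit is the flow $\dot w=-\nabla^SR(w)$, with $\nabla^SR=(I-ww^\top)\nabla R$. For either dynamics, the weak recovery time is
$$t_\delta=\inf\{t:|m(w_t)|\ge\delta\}.$$
For SGD this is the number of samples used.

### 2.1 Flat and steep edges

Let $A=\Sigma-\lambda_{\min}(\Sigma)I$, and let $\Pi_\lambda$ project onto the eigenvectors of $A$ with eigenvalue at most $\lambda$. Define
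$$\mu(\lambda)=d^{-1}\operatorname{tr}\Pi_\lambda,\qquad \nu(\lambda)=\|\Pi_\lambda u\|^2 .$$

**Definition 1.** The pair $(\Sigma,u)$ has

- a *flat edge* with exponent $\alpha\in[0,2/s)$ if $\mu(\lambda)\asymp\nu(\lambda)\asymp\lambda^\alpha$ for $\lambda\in[d^{-s/2},1]$;
- a *steep edge* if $\mu(\lambda)\asymp\lambda^\alpha$ and $\nu(\lambda)\lesssim\lambda^\beta$ for $\lambda\in[d^{-c_0},1]$, for some constants $c_0>0$ and $\beta\ge\alpha\ge0$ with $\beta>2/s$.

Suppose $u$ is uniformly random. By chi-square concentration at dyadic $\lambda$, with high probability $\nu\asymp\mu$ at all scales where $\operatorname{tr}\Pi_\lambda\ge d^{c}$. So for a generic target and a spectrum with $\mu(\lambda)\asymp\lambda^\alpha$, the edge is flat if $\alpha<2/s$ and steep if $\alpha>2/s$.

## 3 Main Results: A Dichotomy at $\alpha=2/s$

Assumption 1 is in force from now on. For a flat edge, put
$$T_*=d^{\frac{s-2}{2(1-\alpha)}},\qquad n_*=d^{s/2}\,T_* .$$

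### 3.1 Warm-up: the population flow

**Proposition 2.** *Consider the population flow.*

*(a) If the edge is steep, then $\mathbb P(t_\delta<\infty)\to0$ for every $\delta>0$.*

*(b) If the edge is flat, there is $C$ such that $\mathbb P(t_\delta\le T_*/\log^Cd)\to0$ for every $\delta>0$. Under Assumption 2 there are also $\delta,p,C>0$ with $\mathbb P(t_\delta\le CT_*)\ge p$ for all large $d$.*

### 3.2 Online SGD and its sample complexity

Proposition 2 does not settle the behavior of SGD. Its noise might carry it out of a trap, and a large step might shorten the search. The next two theorems cover all step sizes.

**Theorem 3 (flat edge).** *Suppose the edge is flat.*

*(a) There is $C$ such that for every $\delta>0$,*
$$\sup_{\eta>0}\ \mathbb P\big(t_\delta\le n_*/\log^Cd\big)\to0 .$$

*(b) Under Assumption 2, there are $\delta,p,C>0$ and a step size $\eta=\tilde\Theta(d^{-s/2})$ such that for all large $d$,*
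$$\mathbb P\big(t_\delta\le n_*\log^Cd\big)\ge p .$$

**Theorem 4 (steep edge).** *Suppose the edge is steep. There is $c>0$ such that for every $\delta>0$,*
$$\sup_{\eta>0}\ \mathbb P\big(t_\delta\le \exp(d^c)\big)\to0 .$$

**Remark.** For fixed $\varepsilon\in(0,1)$, replacing $\Sigma$ by $(1-\varepsilon)I+\varepsilon\Sigma$ leaves the edge exponents unchanged. So no bound of the form $1+\varepsilon$ on the condition number guarantees polynomial sample complexity, even when $\phi=g=h_s$.

Theorem 4 is a statement about this algorithm. On the same inputs, and under their own conditions on $\phi$ and $g$, the methods of [MWSE23] and [BQI25] need only polynomially many samples. The normalization proposed in [MWSE23] can therefore save a superpolynomial factor even when the covariance is unrelated to the target.

## 4 Implications for Common Covariance Models

In the next statement, "takes $\tilde\Theta(n)$ samples" refers to the conclusions of Theorem 3, and "fails" to the conclusion of Theorem 4.

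**Corollary 5.** *Suppose Assumptions 1 and 2 hold.*

*(a) Spiked model. Let $\Sigma=(I+\kappa\theta\theta^\top)/(1+\kappa)$ with $\|\theta\|=1$ and $\kappa\asymp1$. If $|\langle u,\theta\rangle|\le1-c$, SGD takes $\tilde\Theta(d^{s-1})$ samples. If $\theta=u$, it fails.*

*(b) Stationary signals. Let $x$ be a stationary field on a periodic $D$-dimensional cubic grid with $d$ sites. Suppose its power spectrum is a fixed smooth positive function whose global minima are nondegenerate. Let $u$ be uniformly random. If $D=1$ and $s=3$, SGD takes $\tilde\Theta(d^{5/2})$ samples. If $D=1$ and $s\ge5$, or if $D\ge2$, it fails.*

*(c) Whitened data. Take any invertible covariance and any target. Multiply the inputs by $\hat\Sigma^{-1/2}$, where $\hat\Sigma$ is the sample covariance of $\lceil Md\rceil$ independent unlabeled points and $M>1$ is fixed. The assumptions now refer to the whitened inputs. Then SGD fails.*

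**Proof.** (a) Here $A=\frac\kappa{1+\kappa}\theta\theta^\top$. The first case is flat with $\alpha=0$. The second is steep with $\alpha=0$ and $\beta=1$.

(b) The eigenvalues of $\Sigma$ are the values of the power spectrum on a grid of mesh $\asymp d^{-1/D}$. Counting grid points near the minima gives $\mu(\lambda)\asymp\lambda^{D/2}$ for $\lambda\gg d^{-2/D}$.

(c) Up to a rotation, the whitened covariance is $\hat S^{-1}$, where $\hat S$ is the sample covariance of standard Gaussian vectors. With high probability, the spectral distribution of $\hat S$ is within $d^{-c}$ of the Marchenko–Pastur law in Kolmogorov distance [BS10, Chapter 8], and its spectrum is within $d^{-c}$ of the support of that law [DS01]. The law has square-root edges, so $\alpha=3/2$. The eigenvectors of $\hat S$ are Haar distributed, so $\nu\asymp\mu$. ∎

Part (c) applies even if the original data were isotropic. In that case whitening turns a problem that SGD solves into one that it does not.

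## 5 Technical Overview

This section is informal. Near the equator, the direction of the neuron evolves like that of
$$\dot v=-Av+\|v\|\,m^{s-1}u .$$
The first term is a power iteration toward the smallest eigenvalue. By time $\tau$ it has confined the neuron to the $d\tau^{-\alpha}$ eigenvectors with eigenvalue below $1/\tau$, where the alignment is still of order $d^{-1/2}$.

A push toward $u$ decays like $\langle u,e^{-\tau A}u\rangle\asymp\tau^{-\alpha}$. For $\alpha<1$, the signal accumulated by time $\tau$ is therefore $m^{s-1}\tau^{1-\alpha}$. It catches up with $m=d^{-1/2}$ at $\tau=T_*$. The number of directions still available at that time is
$$d_{\rm eff}=dT_*^{-\alpha}=d^{\frac{2-\alpha s}{2(1-\alpha)}} .$$
This is large exactly when $\alpha<2/s$, and then $n_*=d^s/d_{\rm eff}$. When $\alpha>2/s$, the power iteration finishes first. An alignment $m$ then costs about $m^{2/(\alpha\wedge1)}$ in risk and gains only $m^s$, so the equator is surrounded by a barrier.

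SGD adds noise at temperature $\vartheta=\eta d$. Our main estimate, Lemma 8, says that the signal cannot cancel this noise. Over any relevant time window, the signal lies almost in a subspace of small dimension, while the noise is spread over polynomially many directions.

We use this estimate in two ways. At high temperature it bounds the past norms of $v$ by its present norm, so normalization erases old signal. At low temperature it prevents SGD from creeping up the barrier. A trajectory that fails to descend must stay almost still, and the noise in the lowest modes is amplified too quickly for that.

## 6 Conclusion

Spherical SGD on the squared loss is governed by a competition between the information exponent and the lower spectral edge. The isotropic law $d^{s-1}$ is one endpoint of a continuum of rates, and many ordinary covariances lie outside the polynomial regime. Several questions remain open.

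- We do not treat the critical case $\alpha=2/s$, where we expect constants to matter.
- Theorem 3(b) gives weak recovery with constant probability, which independent runs amplify. We have not proved that a single run succeeds with high probability.
- We consider one neuron with a fixed output weight and a constant step size. Schedules, momentum and wider networks may change the threshold.

## Appendix A. A Linear Representation of SGD

Put $a=\Sigma u/\|\Sigma^{1/2}u\|$. For a unit vector $w$, define
$$\ell=\langle a,w\rangle,\qquad E=\langle w,Aw\rangle,\qquad \Phi=R(w)-V(\lambda_{\min}(\Sigma))-\tfrac12\mathbb Ey^2 .$$
Since $\Sigma$ is well conditioned, $|m(w)|\asymp|\ell|$ and $\|\Pi_\lambda a\|^2\asymp\nu(\lambda)$.

**Lemma 6.** *There is $\delta_0>0$ such that the following hold for unit $w$ with $|\ell|\le\delta_0$.*

*(i) $\nabla R(w)=\psi\,(\Sigma w-ka)$ with $\psi\asymp1$ and $|k|\lesssim|\ell|^{s-1}$. Under Assumption 2, $k/\ell^{s-1}\asymp1$ for $\ell\ne0$. The Hessian of $R$ is bounded in a ball of fixed radius around $w$.*

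*(ii) $cE-C|\ell|^s\le\Phi\le CE+C|\ell|^s$.*

*(iii) $\mathbb P(|r|\ge c)\ge c$. For every matrix $M$ and $p\ge2$, the vector $\zeta=-(\hat\nabla-\mathbb E\hat\nabla)/\psi$ satisfies*
$$(\mathbb E\|M\zeta\|^p)^{1/p}\le(Cp)^C\|M\|_F,\qquad \mathbb E\|M\zeta\|^2\ge c\|M\|_F^2-C\|M\|^2 .$$

**Proof.** Let $q=\langle w,\Sigma w\rangle=\lambda_{\min}(\Sigma)+E$. The arguments of $\phi$ and $g$ are jointly Gaussian, with variances $q$ and $1$ and covariance $\ell$. Hence $R=V(q)-\Gamma(q,\ell)+\frac12\mathbb Ey^2$, where
$$\Gamma(q,\ell)=\sum_{j\ge s}\hat g_j\,\mathbb E[\phi(\sqrt qz)h_j(z)]\,(\ell/\sqrt q)^j .$$
Differentiating the Gaussian density shows that $V$ and $\Gamma$ are smooth where $\ell^2<q$. So $\Gamma=\ell^s\Gamma_1$ with $\Gamma_1$ smooth, and Assumption 2 says that $\Gamma_1(q,0)>0$. This gives (i) and (ii), with $\psi=2(V'-\partial_q\Gamma)$ and $k=\partial_\ell\Gamma/\psi$.

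Polynomial growth gives $(\mathbb E|r|^p)^{1/p}\le(Cp)^C$ for all unit $w$. Hölder's inequality then gives the moment bound on $M\zeta$. The quantity $\mathbb Er^2$ is continuous in $(q,\ell)$, and at $\ell=0$ it is at least $\mathbb Eg(z)^2\,\mathbb E\phi'(\sqrt qz)^2>0$. So $\mathbb Er^2\gtrsim1$, and the Paley–Zygmund inequality gives $\mathbb P(|r|\ge c)\ge c$.

Finally, condition on $\langle w,x\rangle$, $\langle u,x\rangle$ and $\epsilon$. This fixes $r$, and leaves $x$ with covariance $\Sigma^{1/2}(I-Q)\Sigma^{1/2}$ for a projection $Q$ of rank at most two. Therefore
$$\mathbb E\|M\zeta\|^2\gtrsim\|M(I-ww^\top)\Sigma^{1/2}(I-Q)\|_F^2\ge c\|M\|_F^2-C\|M\|^2 .\qquad∎$$

**Scales.** Define
$$K(\tau)=(1+\tau)^{-\alpha},\qquad G(\tau)=1+\int_0^\tau K,\qquad \vartheta=\eta d .$$
We fix a horizon $n$ and a maximal window length $\overline W$ as follows.

- For a flat edge, $n=d^s$ and $\overline W=d^{s/2}$.
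- For a steep edge, $n=\lfloor\exp(d^c)\rfloor$ and $\overline W=d^{\min(c_0,\,1/(2\alpha+2))}$.

In both cases $d_0:=dK(\overline W)$ is at least a positive power of $d$. Let $L=\log^{C_0}(nd)$ for a large constant $C_0$. In the steep case we take $c$ so small that every power of $L$ used below is $o(\min(d_0,\overline W,d^{1/8}))$. In the flat case this is automatic.

Let $t_{\rm stop}$ be the first time that $|\ell_t|>\delta_0$. All error terms below are uniform in $\eta$. By the moment bounds and a union bound, we may assume that $\|\hat\nabla_t\|\le L\sqrt d$ for all $t<n$.

**Lemma 7 (extreme step sizes).** *If $\eta<1/(nd)$ or $\eta>d^{-3/4}$, then $\max_{t\le n}|\ell_t|\to0$ in probability.*

**Proof.** With high probability $|\ell_0|\le L/\sqrt d$. If $\eta<1/(nd)$, the total displacement is $O(L/\sqrt d)$.

Let $\eta>d^{-3/4}$, and put $h=\eta\|\hat\nabla_t\|$. With high probability, for all $t<n$, the vector $(I-w_tw_t^\top)x_t$ has norm $\gtrsim\sqrt d$, and its direction has inner product at most $L/\sqrt d$ with $\pm a$. By Cauchy–Schwarz,
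$$\ell_{t+1}^2\le\frac{(|\ell_t|+hL/\sqrt d)^2}{1+h^2}\le\Big(\ell_t^2+\frac{2L^2}d\Big)\frac{1+h^2/2}{1+h^2}.$$
By Lemma 6(iii), with high probability any $\lceil L\rceil$ consecutive steps before $n\wedge t_{\rm stop}$ include one with $h\gtrsim d^{-1/4}$. At such a step the last factor is at most $1-cd^{-1/2}$. Hence $\ell_t^2\lesssim L^3d^{-1/2}$ up to $n\wedge t_{\rm stop}$, which forces $t_{\rm stop}>n$. ∎

From now on we assume $1/(nd)\le\eta\le d^{-3/4}$. For $t<t_{\rm stop}$, put
$$b_t=1+\eta\psi_t(E_t-k_t\ell_t),\qquad\gamma_t=\eta\psi_t/b_t\asymp\eta,\qquad\tau_t=\sum_{j<t}\gamma_j .$$
Lemma 6(i) gives $w_t-\eta\hat\nabla_t=b_t[(I-\gamma_tA)w_t+\gamma_t(k_ta+\zeta_t)]$. Realize $w_0$ as the direction of $v_0\sim\mathcal N(0,I/d)$. Define $v_t=\rho_tw_t$ by $\rho_0=\|v_0\|$ and
$$\rho_{t+1}=\rho_t\,\big(1+\eta^2\|\hat\nabla_t\|^2\big)^{1/2}/b_t. \tag{A.1}$$
Then
$$v_{t+1}=(I-\gamma_tA)v_t+\gamma_t\rho_t(k_ta+\zeta_t).$$
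The coefficients $\gamma_t,\rho_t,k_t$ are determined before sample $t$ is drawn, and $\zeta_t$ is a martingale difference.

A *window* is a pair $t_0\le T\le n\wedge t_{\rm stop}$ whose length $\Delta=\tau_T-\tau_{t_0}$ is at most $\overline W$. Write $P_{t,T}=\prod_{t\le j<T}(I-\gamma_jA)$. On a window, with sums over $t_0\le t<T$,
$$v_T=P_{t_0,T}v_{t_0}+f+Z,\qquad f=\sum\gamma_t\rho_tk_tP_{t+1,T}\,a,\qquad Z=\sum\gamma_t\rho_tP_{t+1,T}\,\zeta_t. \tag{A.2}$$

The matrix $P=P_{t_0,T}$ satisfies $e^{-2\Delta A}\preceq P\preceq e^{-\Delta A}$. Splitting the spectrum at the multiples of $1/(1+\Delta)$ and using Definition 1 gives
$$\|P\|_F^2\asymp dK(\Delta),\qquad\|Pa\|^2\le\langle a,Pa\rangle\lesssim K(\Delta). \tag{A.3}$$
For a flat edge we also have $\langle a,Pa\rangle\gtrsim K(\Delta)$.

The sizes of $f$ and $Z$ are measured by
$$F=\sum\gamma_t\rho_t|k_t|\,K(\tau_T-\tau_t),\qquad S^2=\vartheta\sum\gamma_t\rho_t^2\,K(\tau_T-\tau_t).$$
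By (A.3),
$$|\langle a,f\rangle|\lesssim F,\qquad\|f\|\lesssim\sum\gamma_t\rho_t|k_t|\sqrt{K(\tau_T-\tau_t)}\le F/\sqrt{K(\Delta)}. \tag{A.4}$$

## Appendix B. Controlling the Noise

We use the Burkholder–Rosenthal inequality [Pin94, Theorem 4.1]. For martingale differences $X_t$ in a Euclidean space and $p\ge2$,
$$\Big\|\max_T\big\|\textstyle\sum_{t<T}X_t\big\|\Big\|_{L^p}\lesssim p\,\big\|\max_t\|X_t\|\big\|_{L^p}+\sqrt p\,\Big\|\big(\textstyle\sum_t\mathbb E_t\|X_t\|^2\big)^{1/2}\Big\|_{L^p},$$
where $\mathbb E_t$ is the expectation given the past.

Suppose the conditional $L^p$ norms of $X_t$ are at most $(Cp)^C\sigma_t$, with $\sigma_t$ predictable. Stop the martingale just before $\sum\sigma_t^2$ exceeds $B^2$. The inequality shows that the stopped martingale exceeds $\lambda B$ with probability at most $Ce^{-\lambda^c}$. Take a union bound over dyadic $B\in[e^{-(nd)^2},e^{(nd)^2}]$ and over any $(nd)^{O(1)}$ such martingales. With probability $1-o(1)$, for all of them and all $T$,
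$$\Big\|\sum_{t<T}X_t\Big\|\le L_0\Big(\sum_{t<T}\sigma_t^2\Big)^{1/2},\qquad L_0=\log^{C}(nd),\quad C\ge2. \tag{B.1}$$
By (A.1), $|\log\rho_t|\lesssim n$, so no scale that we use exceeds this range of $B$. Scales below the range contribute an additive $L_0e^{-(nd)^2}$, which is negligible in every application. We choose $C_0$ so that $L\ge L_0^2$.

**Lemma 8.** *With probability $1-o(1)$, the following hold on every window.*

*(i) $\|Z\|\le LS$ and $|\langle a,Z\rangle|\le LS/\sqrt d$.*

*(ii) $\rho_T\gtrsim S$. If $T-t_0\ge d^{1/4}$, then moreover $\operatorname{dist}(v_T,\mathbb Rv_{t_0})\gtrsim S$.*

*(iii) If $t_0=0$, then $\|P_{0,T}v_0\|^2\asymp K(\tau_T)$ and $|\langle a,P_{0,T}v_0\rangle|\le L\sqrt{K(\tau_T)/d}$.*

**Proof.** **Step 1. Making the weights predictable.** The matrices $P_{t+1,T}$ depend on samples drawn after time $t$, so $Z$ is not a martingale. However,
$$-\log P_{t_0,T}=\sum_{i\ge1}\frac{A^i}i\sum_{t_0\le j<T}\gamma_j^i,\qquad\sum_j\gamma_j^i\le\overline W(C\eta)^{i-1}.$$
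Keep a bounded number of terms and round their coefficients. This gives a deterministic family of $d^{O(1)}$ matrices, all functions of $A$, with the following property. On every window, some member $P^\circ$ satisfies $P_{t_0,T}=(I+Y)P^\circ$ with $\|Y\|\le1/d$.

For fixed $t_0$ and $P^\circ$, the matrix $M_t=P^\circ P_{t_0,t+1}^{-1}$ is predictable. Let $X_t=\gamma_t\rho_tM_t\zeta_t$ and $Z^\circ_T=\sum_{t_0\le t<T}X_t$, stopped at $t_{\rm stop}$. We apply (B.1) for all $t_0$ and $P^\circ$, and then specialize to the member that matches the window. For that member, $Z=(I+Y)Z_T^\circ$ and
$$\|M_t\|\le2,\qquad\|M_t\|_F^2\asymp dK(\tau_T-\tau_t)\ge d_0,\qquad\|M_ta\|^2\lesssim K(\tau_T-\tau_t).$$
In particular, $\sum\gamma_t^2\rho_t^2\|M_t\|_F^2\asymp S^2$ and $\sum\gamma_t^2\rho_t^2\lesssim S^2/d_0$.

Lemma 6(iii) and (B.1) give $\max_{t\le T}\|Z_t^\circ\|\lesssim L_0S$ and $|\langle a,Z_T^\circ\rangle|\lesssim L_0S/\sqrt d$. This proves (i). Part (iii) follows from (A.3) and Gaussian concentration for each $P^\circ v_0$, since $\|P^\circ\|_F^2\gtrsim d_0\|P^\circ\|^2$.

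**Step 2. The noise has its expected size.** By (A.1), $\rho_{t+1}/\rho_t=1+O(L^2d^{-1/2})$. So any $d^{1/4}$ consecutive summands of $S^2$ are comparable. If $T-t_0<d^{1/4}$, then $S^2\lesssim\eta^2d^{5/4}\rho_T^2\le\rho_T^2$, and (ii) holds.

Otherwise each summand is $O(d^{-1/4}S^2)$. Expand
$$\|Z_T^\circ\|^2=\sum\mathbb E_t\|X_t\|^2+\sum\big(\|X_t\|^2-\mathbb E_t\|X_t\|^2\big)+2\sum\langle Z_t^\circ,X_t\rangle .$$
The first sum is $\gtrsim S^2$ by Lemma 6(iii). By (B.1), the second is $O(L_0d^{-1/8}S^2)$ and the third is $O(L_0^2S^2/\sqrt{d_0})$. Hence $\|Z\|\gtrsim S$.

**Step 3. The signal cannot cancel the noise.** Cover $[0,\|A\|]$ by $[0,1/\overline W]$ and $O(\log d)$ intervals of the form $(\lambda,2\lambda]$. For each interval, take the complex disk centered at its midpoint whose radius is the length of the interval. The polynomial $\xi\mapsto\prod_{t\le j<T}(1-\gamma_j\xi)$ is $O(1)$ on the first disk, and has modulus at most $1$ on the others. By Cauchy's estimates, it is within $O(2^{-L_0})$ of a polynomial of degree at most $L_0$ on each interval.

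Let $\mathcal E$ consist of the vectors $\pi_1(A)a+\pi_2(A)v_{t_0}$, where $\pi_1,\pi_2$ are piecewise polynomials of degree at most $L_0$ on these intervals. This subspace is determined at time $t_0$, contains $v_{t_0}$, and has dimension $O(L_0^2)$. By (A.2),
$$\operatorname{dist}(v_T-Z,\mathcal E)\lesssim2^{-L_0}\,\overline W\max_{t_0\le t<T}\rho_t=o(S),$$
because $S\gtrsim\eta\max_t\rho_t$ and $\eta\ge1/(nd)$.

By (B.1), the projection of $Z_T^\circ$ onto $\mathcal E$ has norm $O(L_0^2S/\sqrt{d_0})=o(S)$. The same holds for $Z$, since $\|Z-Z_T^\circ\|\lesssim L_0S/d$. With Step 2, this gives $\operatorname{dist}(v_T,\mathcal E)\gtrsim S$, which proves (ii). ∎

We work on the event of Lemma 8 from now on. The next three lemmas are deterministic consequences of it.

**Lemma 9.** *Suppose $|\ell_t|\le\bar m$ for $t_0\le t<T$, on a window of length $\Delta$. Then*
$$|\ell_T|\lesssim\sqrt{K(\Delta)}\,\frac{\rho_{t_0}}{\rho_T}+\frac{L^2}{\sqrt d}+\bar m^{s-1}\sqrt{G(\Delta)/\vartheta}.$$
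*If $t_0=0$, the first term may be omitted.*

**Proof.** By Cauchy–Schwarz and Lemma 8(ii),
$$F\lesssim\bar m^{s-1}S\sqrt{G(\Delta)/\vartheta}\lesssim\bar m^{s-1}\rho_T\sqrt{G(\Delta)/\vartheta}.$$
Take the inner product of (A.2) with $a$. The first claim follows from (A.3), (A.4) and Lemma 8.

If $t_0=0$, write $K=K(\tau_T)$. Then
$$\sqrt K\lesssim\|P_{0,T}v_0\|\le\rho_T+\|Z\|+\|f\|\lesssim L\rho_T+F/\sqrt K .$$
So Lemma 8(iii) gives $|\langle a,P_{0,T}v_0\rangle|\lesssim L^2\rho_T/\sqrt d+LF/\sqrt{d_0}$, which the other two terms absorb. ∎

Define the threshold temperature $\vartheta_1=d^{-(s-2)/2}L^{3s}$, which is less than $1$.

**Lemma 10 (high temperature).** *Suppose $\alpha<1$, $\vartheta\ge\vartheta_1$ and $L\vartheta^{-1/(1-\alpha)}\le\overline W$. Then $|\ell_t|\le L^3/\sqrt d$ for all $t\le n$.*

**Proof.** Let $W_0=C_1(1\vee\vartheta^{-1/(1-\alpha)})$ with $C_1$ a large constant. If $\tau_T\ge W_0$, apply Lemma 8(ii) to the shortest window of length at least $W_0$ that ends at $T$. It gives $\rho_T^2\gtrsim\vartheta W_0^{1-\alpha}\min_t\rho_t^2$, so some $t$ in that window has $\rho_t\le\rho_T/2$.

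Repeat this at most $\lceil\log_2d\rceil$ times. We obtain a window $(t_0,T)$ of length $\Delta\lesssim W_0\log d$ for which either $\rho_{t_0}\le\rho_T/d$ or $t_0=0$. On this window, $\sqrt{G(\Delta)/\vartheta}\lesssim L/\vartheta_1$.

Let $\bar m=L^3/\sqrt d$, so that $\bar m^{s-2}/\vartheta_1=L^{-6}$. If $|\ell_t|\le\bar m$ for $t<T$, Lemma 9 gives $|\ell_T|\lesssim L^2/\sqrt d+\bar mL^{-5}=o(\bar m)$. The claim follows by induction on $T$. ∎

For windows $(0,T)$, write $F_T,S_T,Z_T$ for the quantities above, and define
$$H_T=\sqrt{K(\tau_T)}+\sum_{t<T}\gamma_t\rho_t|k_t|\sqrt{K(\tau_T-\tau_t)}\ \le\ \sqrt{K(\tau_T)}+\frac{F_T}{\sqrt{K(\tau_T)}}. \tag{B.2}$$

**Lemma 11 (low temperature).** *If $(0,T)$ is a window and $\vartheta G(\tau_T)\le L^{-4}$, then*
$$\rho_T\lesssim H_T,\qquad S_T\lesssim L^{-2}H_T,\qquad\sum_{t<T}\gamma_t\rho_tK(\tau_T-\tau_t)\lesssim G(\tau_T)H_T .$$
*If in addition $F_T=o(K(\tau_T))$, then $\rho_T\asymp H_T\asymp\sqrt{K(\tau_T)}$.*

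**Proof.** For $j\le t<T$, one of $K(\tau_t-\tau_j)$ and $K(\tau_T-\tau_t)$ is $O(K(\tau_T-\tau_j))$. Hence
$$\sum_{j\le t<T}\gamma_tK(\tau_t-\tau_j)K(\tau_T-\tau_t)\lesssim G(\tau_T)K(\tau_T-\tau_j).$$
Applying Minkowski's inequality to the definition of $H_t$ gives
$$\sum_{t<T}\gamma_tH_t^2K(\tau_T-\tau_t)\lesssim G(\tau_T)H_T^2. \tag{B.3}$$

By (A.2), (A.4) and Lemma 8, $\rho_T\le C_1H_T+LS_T$. If $\rho_t\le2C_1H_t$ for $t<T$, then (B.3) gives $S_T\lesssim L^{-2}H_T$, so $\rho_T\le2C_1H_T$. Induction proves the first two bounds. The third follows from Cauchy–Schwarz and (B.3).

Under the additional hypothesis, (B.2) gives $H_T\asymp\sqrt{K(\tau_T)}$, and $\|f\|+\|Z_T\|=o(\sqrt{K(\tau_T)})$. The last claim now follows from Lemma 8(iii). ∎

## Appendix C. Proofs of Section 3

### C.1 Proof of Theorem 3(a)

Lemma 7 handles extreme step sizes. If $\vartheta\ge\vartheta_1$, then $L\vartheta^{-1/(1-\alpha)}\le LT_*\le\overline W$, because $\alpha<2/s$. So Lemma 10 applies.

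Now let $\vartheta<\vartheta_1$ and $T\le n_*/L^{C}$. Then $\tau_T\lesssim T\vartheta_1/d\le T_*L^{3s-C}$. Since $T_*^{1-\alpha}=d^{(s-2)/2}$, a large enough $C$ gives $G(\tau_T)\le1/\vartheta_1$. Let $\bar m=L^3/\sqrt d$, and assume inductively that $|\ell_t|\le\bar m$ for $t<T$.

*Case 1: $\vartheta G(\tau_T)>L^{-4}$.* Here $\sqrt{G(\tau_T)/\vartheta}\le L^2G(\tau_T)\le L^2/\vartheta_1$. Lemma 9 with $t_0=0$ gives $|\ell_T|\lesssim L^2/\sqrt d+\bar mL^{-4}=o(\bar m)$.

*Case 2: $\vartheta G(\tau_T)\le L^{-4}$.* Lemma 11 gives
$$F_T\lesssim\bar m^{s-1}G(\tau_T)H_T\le\bar mL^{-6}H_T.$$
Since $\bar m=o(\sqrt{K(\tau_T)})$, inequality (B.2) implies $H_T\lesssim\sqrt{K(\tau_T)}$ and $F_T=o(K(\tau_T))$. So $\rho_T\asymp H_T\asymp\sqrt{K(\tau_T)}$. Then (A.2) and Lemma 8 give $|\ell_T|\lesssim L/\sqrt d+\bar mL^{-6}=o(\bar m)$.

In both cases $|\ell_T|\le\bar m$, which completes the induction. ∎

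### C.2 Proof of Theorem 3(b)

Take $\eta=d^{-s/2}L^{-5}$. Then $\vartheta G(T_*)\lesssim L^{-5}$, so Lemma 11 applies as long as $\tau_T\le T_*$. This period lasts $O(n_*L^5)$ steps. If $t_{\rm stop}$ occurs during it, we are done, so suppose it does not. Write
$$\omega_t=\langle a,v_t\rangle=\rho_t\ell_t,\qquad K_*=K(T_*),\qquad U=\sqrt{K_*/d}.$$
Note that $U/K_*=(dK_*)^{-1/2}\to0$. A large constant $B$ will be fixed last, and no implicit constant depends on it.

**Step 1. A favorable initialization.** For a standard Gaussian vector $\xi$, the process $\lambda\mapsto\langle\Pi_\lambda a,\xi\rangle$ has independent Gaussian increments and variance $\|\Pi_\lambda a\|^2$. Let $\mathcal G$ be the set of $\xi$ such that
$$\langle\Pi_\lambda a,\xi\rangle\ge-\sqrt{K_*}-\|\Pi_\lambda a\|^2/\sqrt{K_*}\quad\text{for all }\lambda .$$
The maximal inequality for the exponential martingale gives $\mathbb P(\xi\in\mathcal G)\ge1-e^{-2}$.

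Let $h=B\,\Pi_{1/T_*}a/\sqrt{K_*}$, so that $\|h\|\asymp B$. By a Gaussian change of measure and Cauchy–Schwarz,
$$\mathbb P\big(\sqrt d\,v_0-h\in\mathcal G\big)\ge(1-e^{-2})^2e^{-\|h\|^2}.$$
This is bounded below independently of $d$, and we work on this event.

The matrix $P_{0,T}$ is a convex combination of the projections $\Pi_\lambda$. Also $\langle a,P_{0,T}h\rangle\gtrsim B\sqrt{K_*}$ when $\tau_T\le T_*$. Therefore
$$\langle a,P_{0,T}v_0\rangle\ge cBU-CU\,K(\tau_T)/K_* .$$
By Lemma 8(i), Lemma 11 and (B.2),
$$|\langle a,Z_T\rangle|\lesssim\frac{H_T}{L\sqrt d}=o\big(UK(\tau_T)/K_*+F_T\big).$$
Split $F_T=F_T^++F_T^-$ according to the sign of $k_t$. Then (A.2) and the two-sided form of (A.3) give
$$\omega_T\ge cBU+cF_T^+-CU\,K(\tau_T)/K_*-CF_T^- . \tag{C.1}$$

**Step 2. Pushes in the wrong direction are negligible.** We show by induction that
$$F_T^-\le U\,K(\tau_T)/K_* . \tag{C.2}$$
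Suppose $t<T$ and $k_t<0$. By Lemma 6(i), $\omega_t<0$. So (C.1) and (C.2) at time $t$ give
$$B\lesssim K(\tau_t)/K_*,\qquad|\omega_t|+F_t\lesssim U\,K(\tau_t)/K_* .$$
If $\alpha=0$, the first inequality is impossible for large $B$, and there is nothing more to prove. Otherwise it gives $1+\tau_t\le\varepsilon_BT_*$, where $\varepsilon_B=CB^{-1/\alpha}$.

The second inequality gives $F_t=o(K(\tau_t))$, so $\rho_t\asymp\sqrt{K(\tau_t)}$ by Lemma 11. Hence
$$\rho_t|k_t|\lesssim|\omega_t|^{s-1}/\rho_t^{s-2}\lesssim(U/K_*)^{s-1}K(\tau_t)^{s/2}.$$
Sum over such $t$, splitting at $\tau_t=\tau_T/2$ and using $\alpha s/2<1$. This yields
$$F_T^-\lesssim(U/K_*)^{s-1}(\varepsilon_BT_*)^{1-\alpha s/2}K(\tau_T).$$
Finally, $(U/K_*)^{s-2}T_*^{1-\alpha s/2}\asymp d^{-(s-2)/2}T_*^{1-\alpha}=1$. So (C.2) holds at time $T$ once $B$ is large.

For $\tau_T\in[T_*/4,T_*]$ and large $B$, inequalities (C.1) and (C.2) give $\omega_T\gtrsim BU+F_T$. Together with (B.2), this shows that on this range
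$$\omega_T\gtrsim F_T,\qquad\omega_T\ge m_0H_T,\qquad\text{where }m_0\asymp B/\sqrt d. \tag{C.3}$$

**Step 3. The alignment doubles.** For $\bar m\le1$, put $W=W(\bar m)=C_1\bar m^{-(s-2)/(1-\alpha)}$. Let $\tau_T\in[T_*/4+W,T_*]$, and suppose that $\omega_t\ge\bar mH_t$ whenever $\tau_T-W\le\tau_t<\tau_T$. For these $t$, since $\rho_t\lesssim H_t$,
$$\rho_tk_t\gtrsim\omega_t^{s-1}/\rho_t^{s-2}\gtrsim\bar m^{s-1}H_t .$$
Let $J$ be the contribution of these times to the sum defining $H_T$. Then $H_T\le H_t+J$ for each of them. There are two cases.

- If $J\le H_T/2$, then $H_t\ge H_T/2$ throughout. So $F_T\gtrsim\bar m^{s-1}W^{1-\alpha}H_T=C_1^{1-\alpha}\bar mH_T$.
- If $J>H_T/2$, then $F_T\ge\sqrt{K(W)}\,J\gtrsim C_1^{-\alpha/2}\,\bar m^{\frac{\alpha(s-2)}{2(1-\alpha)}}H_T$. The exponent of $\bar m$ is less than $1$ precisely because $\alpha<2/s$.

Choose $C_1$ large and then $\delta_1$ small. By (C.3), both cases give $\omega_T\ge2\bar mH_T$ whenever $\bar m\le\delta_1$.

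**Step 4. Conclusion.** By Step 3, if $\omega_t\ge\bar mH_t$ on a time range $[\tau',T_*]$ with $\tau'\ge T_*/4$ and $\bar m\le\delta_1$, then $\omega_t\ge2\bar mH_t$ on $[\tau'+W(\bar m),T_*]$. Start from (C.3) and iterate. The total time spent is at most
$$\sum_{j\ge0}W(2^jm_0)\lesssim C_1B^{-(s-2)/(1-\alpha)}\,T_*,$$
which is at most $T_*/2$ for large $B$. So some $T$ with $\tau_T\le T_*$ has $\omega_T\ge\delta_1H_T$. For this $T$, $\ell_T=\omega_T/\rho_T\gtrsim\delta_1$. ∎

### C.3 Proof of Theorem 4

Lemma 7 handles extreme step sizes. Fix $\delta\in(0,\delta_0)$. It suffices to show that $|\ell_t|\le\delta$ for all $t\le n$.

**Step 1. The case $\vartheta\ge L^{-4}$.** If $\alpha<1$, Lemma 10 applies. Let $\alpha\ge1$, and put $W=L^{12}$ and $\bar m=L^{-3}$. Then $G(W)\le L$.

If $\tau_T\le W$, take $t_0=0$. Otherwise apply Lemma 8(ii) to the longest window of length at most $W$ that ends at $T$, and keep only the summands with $\tau_T-\tau_t\ge W/2$. This gives a time $t_0$ with $\tau_T-\tau_{t_0}\in[W/2,W]$ and $\vartheta WK(W)\rho_{t_0}^2\lesssim\rho_T^2$.

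In either case, if $|\ell_t|\le\bar m$ for $t<T$, Lemma 9 gives
$$|\ell_T|\lesssim(\vartheta W)^{-1/2}+L^2/\sqrt d+\bar m^{s-1}L^{5/2}=o(\bar m).$$
Induction finishes this case. From now on $\vartheta<L^{-4}$.

**Step 2. The barrier.** Fix $\beta'\in(2/s,\beta\wedge1)$. For a unit vector with $E\le1$, put $\lambda=E\vee\overline W^{-1}$. By Cauchy–Schwarz and a dyadic decomposition of the spectrum,
$$|\ell|\le\|\Pi_\lambda a\|+\|A^{-1/2}(I-\Pi_\lambda)a\|\sqrt E\lesssim\lambda^{\beta'/2}+\lambda^{(\beta'-1)/2}\sqrt E\lesssim\lambda^{\beta'/2}.$$
Thus $|\ell|^s\lesssim\lambda^{\beta's/2}$, and $\beta's/2>1$. By Lemma 6, there is a constant $e_0>0$ such that on $\{E\le e_0\}$,
$$|\ell|\le\delta,\qquad cE-o(1)\le\Phi\le CE+o(1),\qquad E-k\ell\ge E/2-o(1). \tag{C.4}$$
Choose a constant $e_1>0$ so small that $E\le e_0$ and $\Phi\le3e_1$ together imply $E\le e_0/2$. Each step has length $o(1)$. So SGD cannot leave $\{E\le e_0\}$ while $\Phi\le3e_1$.

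**Step 3. Entering the trap.** Fix a large constant $\bar\tau$. While $\tau_t\le\bar\tau+1$, (A.1) gives $\rho_t\asymp1$, with constants depending on $\bar\tau$. Lemma 8 then gives $\|Z_t\|=o(1)$ and $\langle a,P_{0,t}v_0\rangle=o(1)$. So $|\ell_t|\le o(1)+C\sum_{j<t}\gamma_j|\ell_j|$, and Grönwall's inequality gives $\ell_t=o(1)$. Hence $v_t=P_{0,t}v_0+o(1)$.

Consider the first $t$ with $\tau_t\ge\bar\tau$. Splitting the spectrum at $\bar\tau^{-1/2}$ and using Lemma 8(iii),
$$E_t\le\bar\tau^{-1/2}+Ce^{-2\sqrt{\bar\tau}}/K(\bar\tau)+o(1),$$
with $C$ independent of $\bar\tau$. For large $\bar\tau$, this gives $E_t\le e_0$ and $\Phi_t\le2e_1$.

**Step 4. Staying in the trap.** For $t_0<T\le n\wedge t_{\rm stop}$, put $W=\eta(T-t_0)$ and $Q=\eta\sum_{t_0\le t<T}\|\nabla^SR(w_t)\|^2$. We have $w_{t+1}=w_t-\eta\hat\nabla_t+O(\eta^2L^2d)$. Expand $R$ to second order, and apply (B.1) to the martingales $\sum\psi_t\langle\nabla^SR(w_t),\zeta_t\rangle$ and $\sum\psi_t\zeta_t$. With probability $1-o(1)$, for all such $t_0$ and $T$,
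$$\Phi_T-\Phi_{t_0}\le-Q+L\sqrt{\eta Q}+CL^2\vartheta W\le-Q/2+CL^2\vartheta(1+W), \tag{C.5}$$
$$\|w_T-w_{t_0}\|\lesssim\sqrt{QW}+L\sqrt{\vartheta W}+L^2\vartheta W. \tag{C.6}$$

Divide the remaining time into blocks of $\lceil C_2\eta^{-1}\log d\rceil$ steps, where $C_2$ is a large constant. Suppose a block starts at $t_0$ with $E_{t_0}\le e_0$ and $\Phi_{t_0}\le2e_1$. By (C.5), $\Phi$ increases by at most $o(1)$ between any two times of the block. By Step 2, the whole block stays in $\{E\le e_0\}$. It remains to show that a complete block ends with $\Phi_T\le2e_1$.

Suppose instead that $\Phi_T>2e_1$. Then $\Phi_T>\Phi_{t_0}$, so (C.5) gives $Q\lesssim L^2\vartheta W$. By (C.6),
$$\|w_T-w_{t_0}\|\lesssim LW\sqrt\vartheta. \tag{C.7}$$
We also have $\Phi_t\ge e_1$ throughout the block, so (C.4) gives $b_t\ge1+c\eta e_1$. Since $L^2\vartheta\to0$, (A.1) yields $\rho_T\le\rho_{t_0}e^{-ce_1W}\le\rho_{t_0}/d$ for large $C_2$.

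On the other hand, the first $1/\eta$ steps of the block already give $S^2\gtrsim\vartheta K(W)\rho_{t_0}^2$. By Lemma 8(ii),
$$\|w_T-w_{t_0}\|\ge\frac{\operatorname{dist}(v_T,\mathbb Rv_{t_0})}{\rho_T}\gtrsim d\sqrt{\vartheta K(W)} .$$
Since $W\asymp\log d$, this contradicts (C.7). So $E_t\le e_0$ from the end of Step 3 until time $n$, and (C.4) gives $|\ell_t|\le\delta$. ∎

### C.4 Proof of Proposition 2

Use the time variable $d\tau=\psi\,dt$, which is comparable to $t$ before $t_{\rm stop}$. Define $\rho$ by $\frac{d}{d\tau}\log\rho=k\ell-E$. Then $v=\rho w$ solves $\frac{dv}{d\tau}=-Av+\rho ka$.

Thus (A.2) holds with integrals in place of sums, $P=e^{-\Delta A}$, $Z=0$ and $\vartheta=0$. The only probabilistic input needed from Lemma 8 is part (iii), which follows by rounding $\Delta$ to a polynomial grid. Lemma 11 holds with the same proof, and inductions on $T$ become continuity arguments.

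For (a), Steps 2 and 3 of Section C.3 bring the flow into $\{E\le e_0,\ \Phi\le2e_1\}$. It stays there forever, because $\Phi$ is nonincreasing along the flow.

For (b), the lower bound is Case 2 of Section C.1, which applies while $G(\tau)\le1/\vartheta_1$. The upper bound is the argument of Section C.2 with $Z=0$. ∎
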